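# Semi-Parametric Contextual Pricing with Location, Scale, Shape and Other Smooth Context Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual dynamic pricing asks a seller to learn, from purchase decisions alone, which price to post for each context. Semi-parametric models leave a baseline valuation distribution unspecified and let the context change its location, its scale or its shape. These families have been analyzed one at a time. We allow any known $d$-parameter family of smooth invertible transformations of the price and the cumulative hazard, including all three effects at once. Suppose that contexts are i.i.d., the optimal revenue is bounded away from zero, and the transformations are infinitely differentiable with uniform bounds. Then for every $\eta>0$ we obtain regret $O(d^{1/3}T^{2/3+\eta})$ over $T$ rounds. The baseline may have atoms, and the parameter need not be identifiable. The exponents $1/3$ and $2/3$ are optimal over this class of models. Smoothness is necessary: with only $m\ge2$ derivatives, the worst-case exponent of $T$ lies between $\frac23+\frac1{27m-6}$ and $\frac23+\frac1{9m+3}$. Our algorithm takes time exponential in $d$. If learning parity with noise is hard, no polynomial-time algorithm has regret $\mathrm{poly}(d)T^{1-c}$ once scale and shape effects are combined, even when the baseline is known.

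## 1. Introduction

In contextual dynamic pricing, a seller sees the features $x$ of a sale, posts a price $p$, and learns only whether the customer's valuation exceeded $p$. Learning across contexts requires a model for the purchase probability $S(p|x)$.

Choi et al. (2023) classify semi-parametric models by what the context does to an unknown baseline survival function $S_0$. The *location family* is $S_0(p-x^T\beta)$, the *scale family* is $S_0(pe^{-x^T\beta})$, and the *shape family*, or Cox model, is $S_0(p)^{\exp(x^T\beta)}$. They bring the last of these to pricing, suggest that it is tractable because $\beta$ stays outside the baseline, and call for wider model classes in which learning remains possible.

A seller seldom knows that only one effect is present. The natural common model is

$$S(p|x)=S_0\big((p-x^T\beta_1)\,e^{-x^T\beta_2}\big)^{\exp(x^T\beta_3)}. \tag{1}$$

The usual approach, which first estimates the parameter and then learns the baseline, breaks down here. Scale and shape effects are indistinguishable for a Weibull baseline. Near such a baseline, the parameter can be almost invisible at coarse resolution and still decide where the best price lies. Discretizing the model and running a general contextual bandit algorithm, as in Xu & Wang (2022), gives regret of order $T^{3/4}$. We know of no better bound for (1).

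We show that the exponent $2/3$ does not depend on the form of the context effect, on whether the parameter lies inside the baseline, or on identifiability. Smoothness of the effect is enough.

*Table 1. Regret with an unknown baseline, showing only the dependence on $T$.*

| Work | Context effect | Condition on the baseline | Regret |
|---|---|---|---|
| Shah et al. (2019) | scale | second-order smoothness at the optimum | $\tilde O(T^{1/2})$ |
| Choi et al. (2023) | shape | positive continuous density | $\tilde O(T^{2/3})$ |
| Tullii et al. (2024) | location | Lipschitz, bounded support | $\tilde O(T^{2/3})$ |
| Xu & Wang (2026) | location | bounded support | $\tilde O(T^{2/3})$ |
| **This work** | any uniformly smooth parametric effect | optimal revenue bounded below | $O(T^{2/3+\eta})$ |

**Contributions.** All results concern i.i.d. contexts and optimal revenue bounded away from zero.

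1. For every $d$-parameter context effect that is uniformly smooth of order $m\ge2$, we obtain regret $T^{o(1)}\big(d^{1/3}T^{2/3}+T^{2/3+1/(9m+3)}\big)$ (Theorem 6.1). Model (1), with bounded contexts and parameters, is covered for every $m$.
2. We show that some infinitely smooth model forces regret $\Omega(d^{1/3}T^{2/3})$. For every finite $m$, some model of order $m$ forces an exponent strictly above $2/3$ (Theorem 6.5).
3. Assuming that learning parity with noise is hard, we show that combining scale and shape effects rules out polynomial-time algorithms with regret $\mathrm{poly}(d)T^{1-c}$ (Theorem 6.6).

**Outline of paper.** Section 2 discusses earlier work. Sections 3 and 4 give the setting and the model. Section 5 describes the algorithm, Section 6 analyzes it, and Section 7 concludes. The remaining proofs are in the appendices.

## 2. Related Works

**Customer valuation models with one context effect.** For the location family with unknown noise, Luo et al. (2022) and Xu & Wang (2022) obtained $\tilde O(T^{3/4})$ regret without curvature assumptions. The exponent $2/3$ was reached by Tullii et al. (2024) and Gong et al. (2024) for Lipschitz noise, and by Xu & Wang (2026) for noise with atoms. It is optimal even without contexts (Kleinberg & Leighton, 2003). Faster rates are possible for smoother baselines (Chai et al., 2026; Gong et al., 2026). Shah et al. (2019) treat the scale family and Choi et al. (2023) the shape family. Within their own families, the $\tilde O(T^{2/3})$ bounds avoid our factor $T^\eta$, and that of Tullii et al. allows adversarial contexts.

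**Models with several effects.** Xu & Wang (2024) combine location and scale effects under a known noise distribution. In survival analysis, the combination of scale and shape effects is the *extended hazards model* (Etezadi-Amoli & Ciampi, 1987; Chen & Jewell, 2001). Its loss of identifiability at Weibull baselines is well known.

**Techniques.** Our exploration rule adapts the broad–narrow decomposition of Bourgain & Guth (2011) from harmonic analysis. Our selection step is a variant of minimum distance estimation (Yatracos, 1985). Small markdowns as protection against atoms appear in Xu & Wang (2022; 2026). The lower bounds use perturbed equal-revenue curves (Kleinberg & Leighton, 2003) and the second moment method (Ingster & Suslina, 2003). Periodic functions of a linear index are a known source of computational hardness (Song et al., 2021).

## 3. Problem Setting

The contexts $x_1,\dots,x_T$ are i.i.d. from an unknown distribution. In round $t$, the seller observes $x_t$, posts $p_t\in[0,1]$, and observes $y_t=\mathbb 1\{v_t>p_t\}$. Given $x_t$, the valuation $v_t$ is independent of the past and of $p_t$, and has survival function $S(\cdot|x_t)$. Write

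$$r(x,p)=pS(p|x),\qquad V(x)=\sup_{p\in[0,1]}r(x,p),\qquad \Delta(x,p)=V(x)-r(x,p).$$

The cumulative regret is $R(T)=\sum_{t=1}^T\Delta(x_t,p_t)$. Since $S(\cdot|x)$ is nonincreasing, a small markdown is always cheap:

$$\Delta(x,p-a)\le\Delta(x,p)+a\qquad(0\le a\le p). \tag{2}$$

## 4. Smooth Context Effect Model

We let the context act on both the argument and the value of a baseline cumulative hazard:

$$S(p|x)=G_\theta\big(x,p,\Lambda_0(\phi_\theta(x,p))\big),\qquad G_\theta(x,p,\lambda)=e^{-\psi_\theta(x,p,\lambda)}. \tag{3}$$

The measurable maps $(\phi_\theta,\psi_\theta)_{\theta\in\Theta}$ are known, and $G_\theta(x,p,\infty)=0$. The true parameter $\theta^*$ and the nondecreasing function $\Lambda_0:\mathbb R\to[0,\infty]$ are unknown. We require (3) to be a survival function at the truth.

Model (1) has $\Lambda_0=-\log S_0$, $\phi=(p-x^T\beta_1)e^{-x^T\beta_2}$ and $\psi=e^{x^T\beta_3}\lambda$. Additive hazards correspond to $\psi=\lambda+p\,x^T\beta$. Proportional odds correspond to $\psi=\log\{1+e^{x^T\beta}(e^\lambda-1)\}$, extended smoothly to $\lambda<0$. Either can be combined with location and scale effects.

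**Optimal price revisited.** For $z=\phi_{\theta^*}(x,p)$, define the *barrier* $U_x(z)$ by

$$p\,G_{\theta^*}(x,p,U_x(z))=V(x). \tag{4}$$

No price earns more than $V(x)$, so $U_x\le\Lambda_0$. The nearly optimal prices are those at which the two curves nearly touch. The baseline can be rough, but the barriers are smooth.

**Intuition.** At accuracy $\epsilon$, all contexts share about $1/\epsilon$ unknown values of the baseline. Without knowing $\theta^*$, the seller cannot tell which of them a given price probes. Uniform sampling among nearly optimal prices may spend almost everything on a stretch shared by all contexts, and neglect an isolated price that matters to a few.

Smoothness limits how such prices can be hidden. If two barriers nearly touch the baseline in the same $m$ separated places, they are close throughout the surrounding interval. Contexts therefore fall into a limited number of types whose members explore on each other's behalf. The seller never has to learn these types.

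## 5. Proposed Algorithm

The inputs are an accuracy $\epsilon$ with $1/\epsilon$ an integer, and the quantities $m$, $B$, $\Theta_\epsilon$ and $\mathcal H(\epsilon)$ of Section 6.1. A small constant $c_1$ and a large constant $C_0$ are fixed in the analysis. Put

$$\mathcal P=\{0,\epsilon,\dots,1\},\qquad L=\lceil e^{C_0\sqrt{\log T}}\rceil,\qquad K=L^{m^2+m+4}\epsilon^{-1-1/m}.$$

**Epoch-based design.** The algorithm maintains a nonempty set of prices $A(x)\subseteq\mathcal P$ and an estimate $w(x)$ of $V(x)$. Epoch $j$ has tolerance $\gamma_j=L^{-j}$ and shift $\kappa_j=(24B^2)^j\epsilon$. Let $J$ be the first index with $\gamma_J\le L^3\epsilon$. Within epoch $j$ we write

$$\gamma=\gamma_j,\qquad\gamma'=\gamma_{j+1},\qquad\kappa=\kappa_j,\qquad\rho=8B^2\kappa=\kappa_{j+1}/3.$$

**Exploration rule.** Divide $[0,1]$ into $N_0=\lceil\epsilon^{-1/m}\rceil$ equal intervals. Each interval has $L$ equal children, and so on recursively. Given $A\subseteq\mathcal P$, process every initial interval that meets $A$ as follows.

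- If $|I|\le L^3\epsilon$, declare $I$ a *short leaf*.
- Otherwise, if $A$ meets more than $2m$ children of $I$, declare $I$ a *broad leaf*.
- Otherwise, process the children that meet $A$.

The distribution $\pi_A$ picks a leaf $I$ uniformly and then a price uniformly from $A\cap3I$. Here $3I$ is the concentric interval of triple length. The rule does not involve $\theta$.

**Revenue bands.** Divide $\mathbb R$ into half-open *bins* of length $B\epsilon$. Fix $\theta\in\Theta_\epsilon$ and a bin $b$. Consider the $N$ exploration rounds of this epoch with $\phi_\theta(x_t,p_t)\in b$, and set

$$\hat\lambda_\theta(b)=\sup\Big\{\lambda\ge0:\ \frac1N\sum_t\big(G_\theta(x_t,p_t,\lambda)-y_t\big)\ge-2\sqrt{\frac{\log T}{N}}-\epsilon\Big\}.$$

We take $\hat\lambda_\theta(b)=\infty$ if $N=0$, and $\sup\emptyset=0$. Let $b_\theta(x,p)$ be the bin containing $\phi_\theta(x,p)+3B\epsilon$. For $p\in A(x)$, define $\ell_\theta(x,p)$ by clipping

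$$p\,G_\theta\big(x,p,\hat\lambda_\theta(b_\theta(x,p))\big)-\epsilon$$

to $[w(x)-20\gamma,\,w(x)+20\gamma]$. For all other $p$, put $\ell_\theta(x,p)=-\infty$. Finally, let

$$M_\theta(x)=\max_p\ell_\theta(x,p),\qquad u_\theta(x,p)=\max\{\ell_\theta(x,p-\rho)+\gamma',\ M_\theta(x)-c_1\gamma/2\}. \tag{5}$$

Candidate $\theta$ claims that $\ell_\theta\le r\le u_\theta$.

**Selection.** Candidates are compared on fresh rounds in which $p_t$ is uniform on $A(x_t)$. For every ordered pair $(\theta,\theta')$, including equal pairs, let

$$\chi_{\theta\theta'}(x)=\max_{p\in A(x)}\{\ell_\theta(x,p)-u_{\theta'}(x,p)\},$$

and let $p_{\theta\theta'}(x)$ be the smallest maximizer. Put $W_t=|A(x_t)|\,\mathbb 1\{\chi_{\theta\theta'}(x_t)>\gamma',\ p_t=p_{\theta\theta'}(x_t)\}$. The pair produces two *charges*:

- to $\theta$, the average of $W_t\{\ell_\theta(x_t,p_t)-p_ty_t-\gamma'/4\}$;
- to $\theta'$, the average of $W_t\{p_ty_t-u_{\theta'}(x_t,p_t)-\gamma'/4\}$.

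The selected candidate $\hat\theta$ is one whose largest charge is smallest.

> **Algorithm 1** Broad–Narrow Contextual Pricing
>
> Set $A\equiv\mathcal P$ and $w\equiv0$. Stop whenever $T$ rounds have been played.
>
> **For** $j=0,\dots,J-1$:
> 1. For $n_j=\lceil2L^3K/(\epsilon\gamma)\rceil$ rounds, draw $p_t$ from $\pi_{A(x_t)}$. Compute the bands.
> 2. For $n_j'=\lceil L^2(1+\mathcal H(\epsilon))/(\epsilon^2\gamma)\rceil$ rounds, draw $p_t$ uniformly from $A(x_t)$. Select $\hat\theta$.
> 3. Replace $w$ by $M_{\hat\theta}$, and $A(x)$ by $\{(p-\rho)_+:\ \ell_{\hat\theta}(x,p)\ge M_{\hat\theta}(x)-8\gamma'\}$.
>
> In the remaining rounds, post any price in $A(x_t)$.

## 6. Regret Analysis

### 6.1. Assumptions

**Assumption 1** (Smooth effect of order $m\ge2$)**.** The following hold, with known bounds that are uniform in $\theta$ and $x$.

(a) $\phi_\theta(x,\cdot)$ is $C^m$ on $[0,1]$ with bounded derivatives of orders $0,\dots,m$. Its first derivative lies in $[1/B,B]$ for an integer $B$.

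(b) $\psi_\theta(x,p,\cdot)$ is an increasing bijection of $\mathbb R$. Both it and its inverse are $C^m$ in $(p,\lambda)$, with derivatives of orders $0,\dots,m$ bounded on each compact set.

**Assumption 2** (Size of the parameter space)**.** There is a known finite set $\Theta_\epsilon\subseteq\Theta$ with $\log|\Theta_\epsilon|\le\mathcal H(\epsilon)$ such that every $\theta\in\Theta$ has some $\bar\theta\in\Theta_\epsilon$ with $|\phi_\theta-\phi_{\bar\theta}|\le\epsilon$ and $|G_\theta-G_{\bar\theta}|\le\epsilon$ for all $x$, $p$ and $\lambda\ge0$.

**Assumption 3** (Nonvanishing revenue)**.** $V(x)\ge\underline V$ for all $x$, for a known $\underline V>0$.

We call the model *$d$-parameter* if $\mathcal H(\epsilon)=O(d\log(2/\epsilon))$. With bounded $\|x\|_2$ and $\|\beta_i\|_2$, model (1) is $d$-parameter and satisfies Assumption 1 for every $m$. Assumption 3 holds whenever some fixed positive price sells with probability bounded away from zero. We assume nothing further about the baseline or the context distribution.

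Below, $c$ and $C$ denote positive constants that depend only on $m$, $\underline V$ and the bounds in Assumption 1.

### 6.2. Regret Upper Bound

**Theorem 6.1.** *Suppose that Assumptions 1–3 hold and $T\ge2$. With probability at least $1-1/T$, Algorithm 1 satisfies*

$$R(T)\le e^{C\sqrt{\log T}}\Big\{\epsilon T+\frac{\mathcal H(\epsilon)+\epsilon^{-1/m}}{\epsilon^2}\Big\}.$$

*For a $d$-parameter model with $d\le T$, the choice $\epsilon\asymp\max\{(d/T)^{1/3},T^{-m/(3m+1)}\}$ gives*

$$R(T)\le e^{O(\sqrt{\log T})}\big(d^{1/3}T^{2/3}+T^{\frac23+\frac1{9m+3}}\big).$$

*If Assumption 1 holds for every $m$, regret $O(d^{1/3}T^{2/3+\eta})$ is therefore attainable for every $\eta>0$.*

*Proof.* We may assume that $T$ is large and $1/T\le\epsilon\le L^{-5}$, since otherwise the bound exceeds $T$. In particular, $L$ exceeds any fixed multiple of $\log T$.

The number of epochs and the depth of the exploration tree are at most $h=\log T/\log L$. We choose $C_0$ so that $C^h\le L$ for $C=2m$, for $C=24B^2$, and for the constant $C_2$ below. Then in every epoch $j<J$,

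$$\epsilon\le\kappa\le\rho\le L\epsilon,\qquad L^2\epsilon<\gamma'=\gamma/L. \tag{6}$$

Fix an epoch and condition on the past. Define the *defect*

$$D(x)=\max\Big\{V(x)-w(x),\ w(x)-\min_{p\in A(x)}r(x,p)\Big\}.$$

Every $p\in A(x)$ has $|r(x,p)-w(x)|\le D(x)$ and $\Delta(x,p)\le2D(x)$. Call $x$ *good* if

- **(G1)** $D(x)\le20\gamma$, and
- **(G2)** $(p-\kappa)_+\in A(x)$ for every $p\in\mathcal P$ with $\Delta(x,p)\le\gamma$.

Otherwise call $x$ *bad*. We track

$$E_j=\mathbb E\big[\max\{D(x),\gamma\}\,\mathbb 1\{x\text{ is bad}\}\big],$$

where the expectation is over a fresh context. Initially all contexts are good, so $E_0=0$.

Let $\bar\theta\in\Theta_\epsilon$ approximate $\theta^*$ as in Assumption 2. A *target* of $x$ is a price $p\in\mathcal P$ with $\Delta(x,p)\le c_1\gamma$, and *its bin* is $b_{\bar\theta}(x,p-\rho)$. The *coverage* of a bin is the probability that $\phi_{\bar\theta}(x_t,p_t)$ falls into it in one exploration round. The first lemma is the main step.

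**Lemma 6.2.** *For every $\delta>0$, the probability that a context is good and has a target whose bin has coverage at most $\delta/K$ is at most $\delta$.*

It follows that the band of $\bar\theta$ is nearly correct. Its violation is

$$\xi(x)=\max_{p\in\mathcal P}\max\{\ell_{\bar\theta}(x,p)-r(x,p),\ r(x,p)-u_{\bar\theta}(x,p),\ 0\}.$$

**Lemma 6.3.** *With probability at least $1-T^{-3}$ over the exploration rounds, $\mathbb E\xi\le22E_j+41\epsilon$.*

The selected candidate may be far from $\theta^*$, but its band serves almost as well.

**Lemma 6.4.** *With probability at least $1-T^{-3}$ over the selection rounds, $E_{j+1}\le E_j+C(\mathbb E\xi+\epsilon)$.*

The lemmas are proved in Appendix A. They give $E_{j+1}+\epsilon\le C_2(E_j+\epsilon)$, where $C_2$ does not depend on $C_0$. Hence $E_j\le L\epsilon$ for all $j\le J$, with probability at least $1-2JT^{-3}$.

On this event, a round of epoch $j$ has conditional expected regret at most $2\mathbb ED\le40\gamma_j+2L\epsilon$. The same holds with $j=J$ after the last epoch. The sum over all rounds is at most

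$$\sum_{j<J}40\gamma_j(n_j+n_j')+42L^3\epsilon T\le L^C\Big\{\frac{\epsilon^{-1/m}+\mathcal H(\epsilon)}{\epsilon^2}+\epsilon T\Big\}.$$

By Azuma's inequality, $R(T)$ exceeds this sum by at most $2\sqrt{T\log T}$, except with probability $T^{-2}$. This term is absorbed because $\epsilon^{-2}+\epsilon T\ge T^{2/3}$. □

### 6.3. Regret Lower Bounds

Both terms in the $d$-parameter bound reflect real obstacles.

**Theorem 6.5.** *In each case below, the model satisfies Assumptions 1–3, with bounds in Assumptions 1 and 3 that do not depend on $d$ or $T$.*

*(a) For $d\le T$, there is a $d$-parameter model, smooth of every order, in which every algorithm has worst-case expected regret at least $c\,d^{1/3}T^{2/3}$.*

*(b) For every $m\ge2$ and all large $T$, there is a model, smooth of order $m$ and with $\log|\Theta|=O(\log T)$, in which every algorithm has worst-case expected regret at least $c\,T^{\frac23+\frac1{27m-6}}$.*

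The proof is in Appendix B. For $d=1$, the demand curves in (a) do not depend on the context and can be read as baselines. Hence $\Omega(T^{2/3})$ also holds in model (1), whose minimax exponent is therefore exactly $2/3$.

### 6.4. Computational Hardness when the Baseline is Known

Algorithm 1 enumerates $\Theta_\epsilon$. Under a standard assumption (Blum et al., 1993), no polynomial-time algorithm can replace it.

**Assumption 4** (Learning parity with noise)**.** Consider samples $(\tilde x,\sigma)$ with $\tilde x$ uniform on $\{0,1\}^d$. No randomized $\mathrm{poly}(d)$-time algorithm can, for every $s\in\{0,1\}^d$, distinguish with constant advantage between the following two cases: $\sigma$ is $(-1)^{\tilde x^Ts}$ flipped with probability $1/4$, or $\sigma$ is an independent uniform sign.

**Theorem 6.6.** *Suppose that Assumption 4 holds. Consider model (1) with $\beta_1=0$ and $\|x\|_2,\|\beta_2\|_2,\|\beta_3\|_2\le1$. For no $c>0$ is there a $\mathrm{poly}(d,T)$-time algorithm with expected regret at most $\mathrm{poly}(d)T^{1-c}$. This holds even for a known baseline, depending on $d$, whose hazard $\lambda_0$ is smooth on $(0,\infty)$ with $1\le\lambda_0\le3$ and $(z\lambda_0(z))'\ge1$.*

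The proof is in Appendix C. This baseline meets the smoothness and uniqueness conditions under which Choi et al. (2023) report $O(d\log T)$ regret for the shape effect alone.

## 7. Concluding Remarks

With i.i.d. contexts and nonvanishing optimal revenue, a seller can include any number of smooth parametric context effects without changing the regret exponent $2/3$. The cost of combining effects is computational, and it arises next to the Weibull distributions, where the scale and shape families meet. It remains open whether $T^\eta$ can be replaced by a logarithmic factor for analytic effects, what the exact exponent is for finite $m$, and what happens for adversarial contexts.

## A. Proofs for the Upper Bound

Write $\phi_x=\phi_{\theta^*}(x,\cdot)$. We take $c_1\le\underline V/4$, so every target is at least $\underline V/2$. By Assumption 1(b), on each compact range of $\lambda$ the function $G_\theta$ is Lipschitz in $(p,\lambda)$ and has $\lambda$-derivative at most $-c$.

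### A.1. Proof of Lemma 6.2

**Barriers.** On $Z_x=\phi_x([\underline V/4,1])$, the barrier (4) is

$$U_x(z)=\psi_{\theta^*}^{-1}\big(x,p,\log(p/V(x))\big),\qquad p=\phi_x^{-1}(z).$$

Its derivatives up to order $m$ are bounded by $C$. Extend it to $\mathbb R$ by its degree-$m$ Taylor polynomials at the endpoints, so that $|U_x^{(m)}|\le C$ everywhere. For $z=\phi_x(p)\in Z_x$,

$$0\le c\,\Delta(x,p)\le\Lambda_0(z)-U_x(z), \tag{7}$$

$$\Lambda_0(z)-U_x(z)\le C\Delta(x,p)\quad\text{if }\Delta(x,p)\le\underline V/2. \tag{8}$$

Indeed, the decreasing function $\lambda\mapsto pG_{\theta^*}(x,p,\lambda)$ equals $V(x)$ at $U_x(z)$ and $r(x,p)$ at $\Lambda_0(z)$. Inequality (7) is trivial when $\Lambda_0(z)-U_x(z)\ge1$, and otherwise follows from the Lipschitz bound. In (8), the condition gives $S(p|x)\ge\underline V/2$. This bounds $\Lambda_0(z)$, so the slope bound applies.

We also use the following consequence of Lagrange interpolation. If $|F^{(m)}|\le C$ on an interval $Y$, and $|F|\le\tau$ at $m$ points of $Y$ that are pairwise at least $|Y|/\Gamma$ apart, then

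$$\sup_Y|F|\le m\Gamma^{m-1}\tau+C|Y|^m. \tag{9}$$

**The exploration rule.** The leaves cover $A$, and there are at most $N_0(2m)^h\le N_0L$ of them. Each has length greater than $L^2\epsilon$. For initial intervals this follows from $m\ge2$ and $\epsilon\le L^{-5}$. If $I$ is a leaf of length $s$, every price in $A\cap3I$ has $\pi_A$-probability at least

$$\omega(s)=\frac{\epsilon}{4N_0Ls}.$$

**Step 1: labels.** Let $\mathcal X$ be the set of contexts in the lemma. For $x\in\mathcal X$, let $p_x$ be its smallest target whose bin $b_x$ has coverage at most $\delta/K$, and put $z_x=\phi_x(p_x)$. By (G2), $p_x-\kappa$ lies in a leaf $I_x$ for $A(x)$. Let $s=|I_x|$, and divide $\mathbb R$ into *cells* of length $s/(2BL)$. The *label* of $x$ records $s$ and the cell containing $z_x$.

If $j\ge1$ and $I_x$ is broad, the label records more. Choose $m+1$ prices in $A(x)\cap I_x$ that are pairwise at least $s/L$ apart. This is possible by taking every second occupied child. Let $z_{x,0}<\dots<z_{x,m}$ be their images under $\phi_x$, and record their cells. These cells are at least one cell length apart and lie within $Cs$ of $z_x$.

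For each $s$, there are at most $CL^{m+2}/s$ labels.

**Step 2: types.** Suppose $j\ge1$, and let $x,x'$ share a broad label. Let $Y$ be an interval of length $Cs$, determined by the label, that contains all its cells.

For $i<m$ we have $z_{x,i}\in Z_{x'}$. It lies below $z_{x',m}$, and it is within one cell length of $z_{x',i}\ge\phi_{x'}(\underline V/2)$. Prices in $A(x)$ have $\Delta\le40\gamma\le\underline V/2$. So (7) for $x'$ and (8) for $x$ give

$$U_{x'}(z_{x,i})\le\Lambda_0(z_{x,i})\le U_x(z_{x,i})+C\gamma.$$

The same holds with $x$ and $x'$ exchanged. By continuity, each of these $m$ cells contains a point where $|U_x-U_{x'}|\le C\gamma$. Since $s^m\le\epsilon\le\gamma$, inequality (9) yields

$$\sup_Y|U_x-U_{x'}|\le CL^{m-1}\gamma.$$

Fix one reference context $x_0$ with this label. Refine the label by recording the values of $U_x-U_{x_0}$ at $m$ equally spaced points of $Y$, rounded to multiples of $\gamma/L$. There are at most $CL^{m^2}$ possible records. By (9) and (6), two contexts with the same record satisfy

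$$\sup_Y|U_x-U_{x'}|\le C\gamma/L. \tag{10}$$

A *type* is a refined label in this case, and simply a label in the other cases. There are at most $CL^{m^2+m+2}/s$ types of length $s$, and at most $\log T$ possible lengths. Writing $\omega_\tau=\omega(s)$ for a type $\tau$ of length $s$, we obtain

$$\sum_\tau\omega_\tau^{-1}\le C(\log T)L^{m^2+m+3}\epsilon^{-1-1/m}\le K/2. \tag{11}$$

**Step 3: contexts of one type explore for each other.** Suppose $x,x'$ have type $\tau$ and $z_x\le z_{x'}$. We claim that exploration at $x'$ hits $b_x$ with probability at least $\omega_\tau$.

The price $q=\phi_{x'}^{-1}(z_x)$ exists and lies in $[p_{x'}-s/(2L),\,p_{x'}]$. If $j\ge1$, then

$$\Delta(x',q)\le\gamma/2. \tag{12}$$

For a short leaf, (2) and (6) give $\Delta(x',q)\le c_1\gamma+L^2\epsilon\le\gamma/2$. For a broad leaf, (7), (10) and (8) give

$$\Delta(x',q)\le C\{\Lambda_0(z_x)-U_x(z_x)+C\gamma/L\}\le C'(c_1+1/L)\gamma.$$

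We fix $c_1$ so small that this is at most $\gamma/2$ for large $L$.

By its definition and Assumption 2, the bin $b_x$ lies in $(z_x-B\rho,\ z_x-\rho/B+5B\epsilon)$. Since $\rho=8B^2\kappa$, the value $\phi_{\bar\theta}(x',q-2B^2\rho)$ is below this bin and $\phi_{\bar\theta}(x',q-\kappa-\epsilon)$ is above it. Consecutive grid prices have images at most one bin length apart. Hence some grid price $\tilde p\in[q-2B^2\rho,\,q-\kappa]$ has $\phi_{\bar\theta}(x',\tilde p)\in b_x$.

If $j=0$, then $\tilde p\in A(x')=\mathcal P$. If $j\ge1$, then (2), (6) and (12) give $\Delta(x',\tilde p+\kappa)\le\gamma$, so $\tilde p\in A(x')$ by (G2). Also, $\tilde p$ is within $s/(2L)+2B^2\rho\le s$ of $p_{x'}-\kappa\in I_{x'}$. Thus $\tilde p\in A(x')\cap3I_{x'}$, which proves the claim.

**Step 4: counting.** Let $\mu_\tau$ be the probability that a context lies in $\mathcal X$ and has type $\tau$. Two independent contexts both have type $\tau$ and satisfy $z_x\le z_{x'}$ with probability at least $\mu_\tau^2/2$. By Step 3, the Cauchy–Schwarz inequality and (11),

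$$\frac{\delta\,\mathbb P(\mathcal X)}K\ge\mathbb E\big[\mathbb 1_{\mathcal X}(x)\,\mathrm{coverage}(b_x)\big]\ge\frac12\sum_\tau\mu_\tau^2\omega_\tau\ge\frac{\mathbb P(\mathcal X)^2}{K}.$$

Therefore $\mathbb P(\mathcal X)\le\delta$. □

### A.2. Proof of Lemma 6.3

Only $O(1/\epsilon)$ bins can be hit. By the Hoeffding and Chernoff inequalities, the following hold for the bins under $\bar\theta$ with probability at least $1-T^{-3}$.

- In every nonempty bin, the average of $y_t-S(p_t|x_t)$ is at most $2\sqrt{\log T/N}$ in absolute value.
- Every bin with coverage above $\epsilon/(\gamma K)$ has $N\ge L/\gamma'^2$.

Let $x$ be a good context all of whose targets have bins with coverage above $\epsilon/(\gamma K)$. We show that $\xi(x)=0$. By Assumption 2, any observation in the bin $b_{\bar\theta}(x,p)$ satisfies

$$0\le\phi_{x_t}(p_t)-\phi_x(p)\le6B\epsilon. \tag{13}$$

**Lower band.** Let $p\in A(x)$ and $\lambda=\Lambda_0(\phi_x(p))$. By (13), $G_{\bar\theta}(x_t,p_t,\lambda)\ge S(p_t|x_t)-\epsilon$ for every observation in this bin. Hence $\hat\lambda_{\bar\theta}\ge\lambda$ there, and the unclipped lower band is at most $r(x,p)$. Clipping preserves this because $r(x,p)\ge w(x)-20\gamma$.

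**Upper band.** Let $p$ be a target and $\lambda=\Lambda_0(\phi_x(p))$, which is at most $C$. By (2) and (G2), $p-\rho\in A(x)$. By (13) and $\rho\ge6B^2\epsilon$, observations in the bin of this target have $\phi_{x_t}(p_t)\le\phi_x(p)$. So for $0\le a\le1$,

$$G_{\bar\theta}(x_t,p_t,\lambda+a)\le S(p_t|x_t)+\epsilon-ca.$$

It follows that $\hat\lambda_{\bar\theta}\le\lambda+C(\sqrt{\log T/N}+\epsilon)$ in this bin. By the Lipschitz bound and (6),

$$\ell_{\bar\theta}(x,p-\rho)\ge r(x,p)-C\big(\rho+\gamma'\sqrt{\log T/L}\big)\ge r(x,p)-\gamma'.$$

Clipping preserves this because $r(x,p)\le w(x)+20\gamma$. Thus $r\le u_{\bar\theta}$ at every target.

By (2), some grid price has $\Delta\le\epsilon$, so $M_{\bar\theta}(x)\ge V(x)-2\gamma'$. A grid price that is not a target therefore has $r<V(x)-c_1\gamma\le M_{\bar\theta}(x)-c_1\gamma/2\le u_{\bar\theta}$. This proves $\xi(x)=0$.

**Other contexts.** Clipping always gives $\xi\le D+21\gamma$. Bad contexts thus contribute at most $22E_j$ to $\mathbb E\xi$. By Lemma 6.2, the remaining good contexts have probability at most $\epsilon/\gamma$, and they contribute at most $41\epsilon$. □

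### A.3. Proof of Lemma 6.4

**Step 1: the selected band rarely conflicts with that of $\bar\theta$.** Fix a pair of candidates and let $P=\mathbb P(\chi_{\theta\theta'}>\gamma')$. The bands are bounded by a constant on $A(x)$, because $|w|\le20\sum_i\gamma_i$. So the summands of each charge are bounded by $C/\epsilon$ and have variance at most $CP/\epsilon$. Put

$$\iota=\frac{C(\mathcal H(\epsilon)+\log T)}{\epsilon n_j'}\le\frac{C\epsilon\gamma'\log T}L.$$

By Bernstein's inequality and a union bound, with probability at least $1-T^{-3}$ every charge differs from its mean by at most

$$\sqrt{P\iota}+\iota\le\gamma'P/8+\epsilon.$$

Any charge to $\bar\theta$ has mean at most $\mathbb E\xi-\gamma'P/4$. Hence all charges to $\bar\theta$ are at most $\mathbb E\xi+\epsilon$, and by the selection rule so are all charges to $\hat\theta$.

The means of the two charges of a pair add up to $\mathbb E[(\chi-\gamma'/2)\mathbb 1\{\chi>\gamma'\}]$. For $\chi=\chi_{\hat\theta\bar\theta}$ and for $\chi=\chi_{\bar\theta\hat\theta}$, it follows that

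$$\tfrac14\mathbb E[\chi\mathbb 1\{\chi>\gamma'\}]\le\mathbb E[(\chi-3\gamma'/4)\mathbb 1\{\chi>\gamma'\}]\le2\mathbb E\xi+4\epsilon.$$

Thus $\zeta=\max\{\xi,\chi_{\hat\theta\bar\theta},\chi_{\bar\theta\hat\theta}\}$ satisfies

$$\mathbb E[\zeta\mathbb 1\{\zeta>\gamma'\}]\le17\,\mathbb E\xi+32\epsilon. \tag{14}$$

**Step 2: the new defect.** Fix $x$ and omit it from the notation. Bars and hats refer to $\bar\theta$ and $\hat\theta$. On $\mathcal P$,

$$\bar\ell\le r+\zeta,\qquad r\le\bar u+\zeta,\qquad\hat\ell\le\bar u+\zeta,\qquad\bar\ell\le\hat u+\zeta.$$

Since $u_\theta\le M_\theta+\gamma'$ and $\epsilon\le\gamma'$, these give

$$|\hat M-\bar M|\le\gamma'+\zeta,\qquad\bar M\le V+\zeta,\qquad V\le\hat M+3\gamma'+2\zeta.$$

Let $D'$ be the new defect, and take any $p$ with $\hat\ell(p)\ge\hat M-8\gamma'$.

If $\zeta\le c_1\gamma/8$, then $\bar u(p)\ge\hat M-8\gamma'-\zeta>\bar M-c_1\gamma/2$. The first term in (5) therefore attains the maximum, and $r(p-\rho)\ge\hat M-9\gamma'-2\zeta$. Hence

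$$D'\le9\gamma'+2\zeta. \tag{15}$$

If $\zeta>c_1\gamma/8$, we use only $p\in A$, $|\hat M-w|\le20\gamma$ and (2). They give

$$D'\le D+21\gamma\le D\,\mathbb 1\{x\text{ is bad}\}+C\zeta. \tag{16}$$

**Step 3: contexts with $\zeta\le\gamma'$ are good in the next epoch.** Property (G1) follows from (15). For (G2), let $p\in\mathcal P$ have $\Delta(p)\le\gamma'$.

Then $\bar u(p)\ge V-2\gamma'\ge\bar M-3\gamma'$, so (5) gives $\bar\ell(p-\rho)\ge V-3\gamma'$. Next, $\hat u(p-\rho)\ge V-4\gamma'\ge\hat M-7\gamma'$, so (5) gives $\hat\ell(p-2\rho)\ge\hat M-8\gamma'$. Thus $(p-3\rho)_+=(p-\kappa_{j+1})_+$ belongs to the new set.

Every context that is bad in the next epoch therefore has $\zeta>\gamma'$. Combining (14), (15) and (16) proves the lemma. □

## B. Proof of Theorem 6.5

Both parts use one template. Fix a smooth $\Lambda_*$ on $[0,1]$ with $\Lambda_*(p)=3+\log p$ on $[1/2,1]$ and $1\le\Lambda_*'(p)\le\min\{1/p,3\}$. Then $0.8\le\Lambda_*\le3$, and $pe^{-\Lambda_*(p)}\le e^{-3}$ with equality on $[1/2,1]$.

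A *tent* is a symmetric triangular function with base length $2\epsilon$ and height $\epsilon/2$. Let $\nu$ be a sum of tents with disjoint bases in $[0,\infty)$, and set

$$\Lambda_0(z)=z_+/2-\nu(z),\qquad\psi_\theta(x,p,\lambda)=\lambda-\phi_\theta(x,p)/2+\Lambda_*(p)+g(p).$$

We will have $\phi_\theta\ge0$, $\partial_p\phi_\theta\in[1/2,3/2]$, $0\le g\le1$ and $|g'|\le1/4$. Then $\Lambda_0$ is nonnegative and nondecreasing, and so is

$$-\log S(p|x)=\Lambda_*(p)+g(p)-\nu(\phi_\theta(x,p)).$$

For small $\epsilon$, purchase probabilities are bounded away from $0$ and $1$, and a tent changes them by at most $C\epsilon$.

### B.1. Proof of part (a)

Let $g=0$, let $x$ be uniform on the standard basis of $\mathbb R^d$, and let $\phi_\theta=p+x^T\theta$ with $\Theta=[0,1/4]^d$. Let $\nu$ be one tent centered at $1$. Draw the coordinates $\theta_i$ independently and uniformly from $\{2\epsilon,4\epsilon,\dots,2k\epsilon\}$, where $k=\lfloor1/(8\epsilon)\rfloor$. For context $i$, the tent occupies one of $k$ disjoint price windows, and each price outside that window costs at least $c\epsilon$.

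Condition on the contexts and on the coordinates other than $\theta_i$. Suppose that context $i$ occurs $T_i\le4T/d$ times. Compare with the law in which the tent is removed for this context alone. Averaged over the $k$ windows, the Kullback–Leibler divergence from that law is at most $C\epsilon^2T_i/k$. By Pinsker's and Jensen's inequalities, the expected fraction of these rounds spent in the correct window is at most

$$1/k+\sqrt{C\epsilon^2T_i/k}.$$

This is at most $1/2$ if $\epsilon=c'(d/T)^{1/3}$ with $c'$ small. By Markov's inequality, the context of any given round has $T_i\le4T/d$ with probability at least $1/2$. The expected regret is therefore at least $c\epsilon T/4$. □

### B.2. Proof of part (b)

**Construction.** Let $k$ be a large perfect square divisible by $20$, and put

$$a=k^{-m},\qquad u=a/\sqrt k,\qquad\epsilon=40k^{1-3m},\qquad g(p)=k^{-m}\sin^2(\pi kp).$$

Choose the smallest such $k$ with $T\le c_3k\epsilon^{-3}$, where $c_3$ is fixed below. Then $T\asymp k^{9m-2}$.

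Divide the set of $z\in[0,3]$ with $z\bmod20a\in[10a,20a)$ into *blocks* of length $u$. Each block holds $\lfloor u/(2\epsilon)\rfloor$ disjoint *slots* of length $2\epsilon$. The function $\nu$ places a tent in one slot of each block, chosen uniformly and independently.

Each context has a hidden pair $(i,s)$. Here $i$ is an integer in $(k/2,k)$, and $s\in[0,1)$ is a multiple of $\epsilon$ with $s\bmod20a\in[4a,5a]$. There are $\Theta(1/\epsilon)$ such values of $s$. Fix a smooth $f:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. Set

$$\phi_\theta(x,p)=p+s+10a\,f(kp-i).$$

The derivatives of $g$ and $\phi_\theta$ up to order $m$ are bounded independently of $k$, and the template conditions hold for large $k$.

To assign the pairs, take a prime $Q\in[T^3,2T^3]$. Let $x$ be uniform on $\mathbb Z_Q$ and $\theta$ uniform on $\Theta=\mathbb Z_Q^2$. Obtain $(i,s)$ from $\theta_1x+\theta_2$ by a fixed map whose fibers differ in size by at most one. Distinct contexts then have pairwise independent hidden pairs, and each value has at most twice its uniform probability.

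**Cost of each price.** A price *guesses* an integer $i'$ if it is within $3a$ of $i'/k$. Otherwise it is *far*. Note that $1/k$ is a multiple of $20a$.

Prices within $u$ of $i/k$ have $g\le\pi^2k^{2-m}u^2\le\epsilon/4$, and their image contains a whole block. Hence $V(x)\ge e^{-3+\epsilon/4}$. An incorrect guess has $\phi_\theta\bmod20a\in[a,8a]$, so it meets no slot and costs at least $c\epsilon$. A far price has $g\ge36k^{2-m}a^2=0.9k\epsilon$, so it costs at least $ck\epsilon$.

Let $\tau$ be the round of the $\lceil T/k\rceil$-th far price, or $T$ if there is no such round. For a small constant $c_2$, let $\mathcal E$ be the event that, up to round $\tau$,

- at most $T/2$ guesses are correct, and
- $\phi_\theta(x_t,p_t)$ visits no slot more than $c_2\epsilon^{-2}$ times.

On $\mathcal E$, we have $R(T)\ge c\epsilon T$ for every choice of tents.

**The law without tents.** Let $\mathbb P_0$ be the law with $\nu=0$. Under $\mathbb P_0$, the history is independent of $\theta$. The contexts are distinct with probability at least $1-1/T$. Condition on such a history.

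A guess is correct with probability at most $C/k$, and it visits a given slot with probability at most $C\epsilon/k$. A far price visits that slot with probability at most $C\epsilon$. So the number of visits up to $\tau$ has mean at most $CT\epsilon/k$, which is at most $c_2\epsilon^{-2}/2$ if $c_3$ is small relative to $c_2$. By pairwise independence, its variance is at most its mean. Chebyshev's inequality and a union bound over $O(1/\epsilon)$ slots control the visits, and Markov's inequality controls the correct guesses. Hence $\mathbb P_0(\mathcal E)=1-o(1)$.

**Change of measure.** Adjoin $\theta$ to the history. Stop it at $\tau$, or earlier, just before observing the outcome of a visit that would exceed the cap $c_2\epsilon^{-2}$. The stopped history determines $\mathcal E$. Let $Z_\nu$ be its likelihood ratio under $\nu$ with respect to $\mathbb P_0$.

For two choices $\nu,\nu'$, the product of the one-round likelihood ratios has conditional $\mathbb P_0$-mean $1$, unless the round visits a slot used by both. In that case the mean is at most $1+C\epsilon^2$. Dividing $Z_\nu Z_{\nu'}$ by the product of these conditional means gives a martingale. If $\nu$ and $\nu'$ share $N$ slots, it follows that

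$$\mathbb E_0[Z_\nu Z_{\nu'}]\le e^{Cc_2N}.$$

For independent choices, $N$ is binomial with mean at most $12\epsilon/u^2=480k^{2-m}\le480$. The chi-square divergence of the mixture over $\nu$ from $\mathbb P_0$ is thus at most $\exp\{480(e^{Cc_2}-1)\}-1$. For small $c_2$, the total variation distance is at most $1/4$.

So $\mathcal E$ has probability at least $1/2$ under the mixture, and the expected regret is at least of order

$$\epsilon T\asymp T^{\frac{6m-1}{9m-2}}=T^{\frac23+\frac1{27m-6}}.\qquad\square$$

## C. Proof of Theorem 6.6

Let $\omega=\pi d$ and $a=1/(8\omega^2)$. Take the perturbed exponential baseline

$$\Lambda_0(z)=2z\{1+a\sin(\omega\log2z)\}\qquad(z>0),$$

with $\Lambda_0=0$ elsewhere. Since $a(1+\omega)^2\le1/2$, both $\lambda_0$ and $(z\lambda_0(z))'$ lie in $[1,3]$.

For a secret $s\in\{0,1\}^d$, put $x=\tilde x/\sqrt d$ and $\beta_2=\beta_3=s/\sqrt d$. The scale and shape effects cancel except in the phase of the sine:

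$$-\log S(p|x)=2p\big\{1+(-1)^{\tilde x^Ts}a\sin(\omega\log2p)\big\}.$$

Call the two resulting demand curves $S_+$ and $S_-$.

**Good prices reveal the parity.** With $t=\log2p$, the log revenue is $f_\pm(t)-\log2$, where $f_\pm(t)=t-e^t(1\pm a\sin\omega t)$. We have

$$f_\pm'(0)=\mp a\omega,\qquad-\tfrac32e^t\le f_\pm''(t)\le-\tfrac12e^t.$$

Hence $f_\pm(t)\le f_\pm(0)$ whenever $\pm t\ge0$, while $f_\pm(\mp a\omega/2)\ge f_\pm(0)+(a\omega)^2/4$. Predict the parity by $\hat\sigma=+1$ if $p<1/2$ and $\hat\sigma=-1$ otherwise. Every wrong prediction costs regret at least $c_4/d^2$, for an absolute constant $c_4>0$.

**Noisy parities simulate customers.** Given a sample $(\tilde x,\sigma)$, show $x$ to the pricing algorithm. When it posts $p$, report a sale with probability

$$\tfrac12\{S_+(p)+S_-(p)\}+\sigma\{S_+(p)-S_-(p)\}=e^{-2p}(\cosh b-2\sigma\sinh b),$$

where $b=2pa\sin(\omega\log2p)$. This is nonnegative because $|b|\le2a$. It is at most $e^{-2p+2|b|}\le1$. For noisy parities, $\mathbb E[\sigma|\tilde x]=(-1)^{\tilde x^Ts}/2$, so the simulated demand is exactly $S(p|x)$. Computing these probabilities to accuracy $T^{-2}$ changes the law of the run by at most $1/T$ in total variation.

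Suppose that a polynomial-time algorithm has expected regret at most $\mathrm{poly}(d)T^{1-c}$. Choose $T=\mathrm{poly}(d)$ so that this is at most $c_4T/(100d^2)$. By Markov's inequality, with probability at least $0.9$ at most $T/10$ predictions are wrong.

Each $\hat\sigma_t$ is determined before $\sigma_t$ is used. By Azuma's inequality, $\sum_t\hat\sigma_t\sigma_t\ge T/5$ with probability at least $0.9-o(1)$. For independent uniform labels, the same event has probability $o(1)$. This is a polynomial-time distinguisher, contradicting Assumption 4. □
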